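# Order Matters! Quasi-polynomial Bounds for Solitaire Average-bounded Recharge Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an average-bounded recharge game, every edge either drains a battery or refills it. The system player has to keep the energy level non-negative and its long-run average at most a threshold. Larsen, Laursen, and Zimmermann solve these games in exponential time, with strategies of exponential size. We study how far both bounds can be improved for solitaire games, i.e., games without an opponent, with numbers encoded in binary.

We show that a winnable solitaire game with $n$ vertices has a winning play that can be written, using concatenation and powers, as an expression of size $n^{\log n+O(1)}$. We construct games in which size $n^{\Omega(\log n)}$ is necessary. Solving solitaire games is NP-hard and possible in nondeterministic quasi-polynomial time, whether the capacity is given or existentially quantified. Conversely, we reduce quantified 3-CNF formulas with $m$ variables to solitaire games of size $2^{O(\sqrt m)}$. Hence, under the nondeterministic exponential time hypothesis, the problem is not in NP, and our algorithm is optimal up to a constant factor in the exponent.

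Finally, we show that expressions of size polynomial in the input and in $1/\varepsilon$ realize the optimal average up to a factor $1+\varepsilon$, and that a polynomial dependence on $1/\varepsilon$ is necessary.

## 1 Introduction

Games on weighted graphs are a standard model for controllers that manage a resource. In the recharge games of Larsen, Laursen, and Zimmermann [16], the resource is a battery of capacity $\mathit{cap}$. Ordinary edges consume energy, and recharge edges restore the full capacity. In the average-bounded version, Player 0 must never run out of energy, and the long-run average of the energy level must not exceed a threshold $t$. These games are ExpTime-complete, and winning strategies need up to about $\mathit{cap}$ memory states [16].

The hardness proof relies on the opponent. In contrast, the examples used in [16] to exhibit tradeoffs between capacity, memory, and average are solitaire games. Their optimal plays may be exponentially long, but they have very short descriptions, such as $(v_0v_1^{\mathit{cap}})^\omega$. We call such a description a *schedule*. It is natural to expect that solitaire games always have schedules of polynomial size, which would put them in NP. Indeed, the energy level is monotone between two recharges, so the feasibility of such a path depends only on how often it uses each edge.

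The average, however, depends on the order of the edges. Consider a vertex with a recharge self-loop $r$, a cycle $ab$ with weights $-3,0$, and a cycle $cde$ with weights $-1,0,0$. For capacity $4$, the play $(ab\,cde\,r)^\omega$ has the energy levels $(4,1,1,0,0,0)^\omega$ and average $1$. The play $(cde\,ab\,r)^\omega$ has the levels $(4,3,3,3,0,0)^\omega$ and average $13/6$. We show that this dependence on the order refutes the expectation above, by a quasi-polynomial amount.

**Our contribution.** All results concern solitaire games with numbers encoded in binary.

First, we show that the worst-case size of a smallest winning schedule is $n^{\Theta(\log n)}$, where $n$ is the number of vertices (Theorems 1 and 4). The upper bound does not depend on the weights. The lower bound is unconditional. It holds for games with a single recharge edge, even if powers may be nested and Player 0 may choose the capacity.

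Second, we give evidence that no other kind of certificate does substantially better. Guessing a schedule solves an instance $I$ in nondeterministic time $|I|^{O(\log |I|)}$, both for a given and for an existentially quantified capacity. Our main theorem reduces quantified 3-CNF formulas with $m$ variables to instances of size $2^{O(\sqrt m)}$ (Theorem 2). Thus, membership in NP would give every unsatisfiable 3-CNF formula an efficiently checkable refutation of size $2^{O(\sqrt m)}$. More generally, nondeterministic time $|I|^{o(\log|I|)}$ is impossible under the nondeterministic exponential time hypothesis. Both problems are NP-hard (Theorem 3), but they are unlikely to be complete for either NP or PSpace.

Third, we study the tradeoff between the size of a schedule and the average it realizes. Size polynomial in the input and in $1/\varepsilon$ suffices to come within a factor $1+\varepsilon$ of the optimum (Theorem 5). The dependence on $1/\varepsilon$ cannot be made subpolynomial.

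**Related work.** Bouyer et al. [4] study average-energy games with positive and negative weights. They show that the solitaire case is in P without energy bounds and PSpace-complete with a lower and an upper bound. Games with only a lower bound are treated in [3, 4]. Guessing a play step by step also puts solitaire average-bounded recharge games with a given capacity in PSpace, and we are not aware of an earlier improvement of this bound. Without averages, reachability for one counter with binary updates is NP-complete [14], and it is PSpace-complete if the counter is bounded [10].

Our techniques come from parametric shortest paths, where edge costs depend linearly on a parameter. There, the optimal path changes at most $n^{\log n+O(1)}$ times, by an argument of Gusfield [13]. It may change $n^{\Omega(\log n)}$ times, as shown by Carstensen [7] and refined by Mulmuley and Shah [17] and by Gajjar and Radhakrishnan [12]. These bounds carry over to time-dependent shortest paths [11].

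Our upper bound combines Gusfield's halving argument with exchange arguments that preserve the exact consumption. Our lower bounds use a variant of Carstensen's construction. The versions in [12, 17] have coefficients of $O(\log^3 n)$ bits and control the optimal path on intervals separated by gaps. For the reduction, we need the optimal path to spell out the digits of *every* integer parameter in a range. For the tradeoff, we need coefficients of $O(\log^2 n)$ bits. We therefore give a self-contained construction. Its cancellation step resembles the register programs of Ben-Or and Cleve [1]. Evaluating a quantified formula with a small memory and an external counter is the idea behind the bottleneck machines of Cai and Furst [5].

## 2 Definitions

A *solitaire arena* $\mathcal A=(V,E,v_I)$ is a finite directed graph with $E\subseteq V\times V$ and an initial vertex $v_I$. Every vertex has a successor and belongs to Player 0. We write $n=|V|$ and assume $n\ge2$. Paths are written as words over $E$. A *play* is an infinite path from $v_I$, and we identify a strategy with the play it produces. Logarithms have base two.

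A weight function $w\colon E\to-\mathbb N\cup\{\mathrm R\}$ marks some edges as *recharge edges*. Every other edge has *consumption* $c(e)=-w(e)$, and $W$ denotes the largest consumption. Given a capacity $\mathit{cap}$, the *energy level* starts at $\mathit{cap}$. A recharge edge resets it to $\mathit{cap}$, and every other edge $e$ decreases it by $c(e)$. A play with levels $\ell_0,\ell_1,\dots$ is *safe* if all $\ell_i\ge 0$. Its *average* is
$$\limsup_{j\to\infty}\frac1j\sum\nolimits_{i<j}\ell_i .$$
The objective $\mathsf{AvgRecharge}(w,\mathit{cap},t)$ consists of the safe plays with average at most $t$. Player 0 wins if such a play exists. All numbers are encoded in binary, and $|I|$ is the length of an instance $I$.

For a recharge-free path $\pi=e_1\cdots e_N$, let
$$c(\pi)=\sum_{j=1}^N c(e_j)\qquad\text{and}\qquad \mathrm{gain}(\pi)=\sum_{j=1}^N(N+1-j)\,c(e_j).$$
We call $N+1-j$ the *multiplier* of $e_j$. If $\pi$ starts at level $\ell$, then its $N+1$ levels sum to $(N+1)\ell-\mathrm{gain}(\pi)$. A *rearrangement* of $\pi$ is a path with the same first vertex, the same last vertex, and the same multiset of edges.

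An *expression* is built from edges by binary concatenation and by powers $x^k$ with $k\ge1$. A *schedule* has the form $xy^\omega$ or $y^\omega$ for expressions $x,y$, and describes a play. The *size* of an expression or schedule is the number of nodes of its syntax tree, regardless of the values of the exponents. It is *flat* if finite powers are applied only to recharge-free simple cycles.

The *configuration graph* has the vertices $V\times\{0,\dots,\mathit{cap}\}$, and its edges follow those of $\mathcal A$ while updating the level. A *lasso* consists of a path from $(v_I,\mathit{cap})$ in this graph, the *stem*, followed by a non-empty closed path, the *loop*. It induces a safe play whose average is the mean level on the loop. A lasso is *simple* if its only repetition of a configuration is the one closing the loop.

**Lemma 1.** *For every safe play, there is a simple lasso whose average is no larger. A simple lasso has at most $n(\mathit{cap}+1)$ edges, of which at most $n+1$ are recharge edges.*

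*Proof.* A safe play is an infinite path in the configuration graph. Each of its prefixes decomposes into reachable simple cycles and one simple path. Hence, its average is at least the least mean level of a reachable simple cycle. Such a cycle and a shortest path to it form a simple lasso.

The edges of a simple lasso have distinct sources, and at most one configuration is entered twice. As recharge edges only enter the $n$ configurations of level $\mathit{cap}$, both bounds follow. ∎

Removing the recharge edges cuts the stem and the loop of a simple lasso into at most $n+3$ recharge-free paths, its *parts*. Replacing a part by a rearrangement again yields a lasso: the last level of the part is unchanged, and it is still the smallest one.

## 3 Finding Schedules in Solitaire Recharge Games

In this section, we prove the upper bounds. We consider the solitaire cases of Problems 3 and 4 of [16].

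**Problem 1.** *Solving solitaire average-bounded recharge games.*
**Input:** Solitaire arena $\mathcal A$, weight function $w$, and $\mathit{cap},t\in\mathbb N$.
**Question:** Is some play of $\mathcal A$ in $\mathsf{AvgRecharge}(w,\mathit{cap},t)$?

**Problem 2.** *Finding a capacity in solitaire average-bounded recharge games.*
**Input:** Solitaire arena $\mathcal A$, weight function $w$, and $t\in\mathbb N$.
**Question:** Is some play of $\mathcal A$ in $\mathsf{AvgRecharge}(w,\mathit{cap},t)$ for some $\mathit{cap}\in\mathbb N$?

**Theorem 1.** *If Player 0 wins a solitaire average-bounded recharge game, then some winning play has a flat schedule of size $n^{\log n+O(1)}$ with exponents at most $n(\mathit{cap}+1)$. Problems 1 and 2 can be solved in nondeterministic time $n^{O(\log n)}\cdot|I|^{O(1)}$.*

The main step is to bring a single part into a good order.

**Lemma 2.** *Every recharge-free path has a rearrangement of no smaller gain that has a flat expression of size $O(n^{\log n+5})$.*

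*Proof.* Fix a linear order on $E$. Among the rearrangements of maximal gain, let $\pi=e_1\cdots e_N$ be the lexicographically least one. For paths of equal length, write $x\preceq y$ if $c(x)>c(y)$, or if $c(x)=c(y)$ and $x\le_{\mathrm{lex}}y$. This is a linear order. We first establish two exchange properties.

(i) *If $\pi=\pi_1\,x\,\pi_2\,y\,\pi_3$, where $x$ and $y$ are non-empty and have the same length, first vertex, and last vertex, then $x\preceq y$.*

Swapping $x$ and $y$ yields a rearrangement and changes the gain by $|x\pi_2|\,(c(y)-c(x))$. Hence $c(x)\ge c(y)$. In case of equality, the choice of $\pi$ gives $x\le_{\mathrm{lex}}y$.

(ii) *If $\pi=\pi_1\,\gamma\,y\,\gamma\,\pi_2$ for a simple cycle $\gamma$, then $y\in\gamma^*$.*

Replacing $\gamma y\gamma$ by $\gamma\gamma y$ or by $y\gamma\gamma$ yields a rearrangement. The gain changes by $|y|c(\gamma)-|\gamma|c(y)$ in the first case and by the negative of this number in the second. So both changes are zero. Lexicographic minimality now gives $y\gamma\le_{\mathrm{lex}}\gamma y$ and $\gamma y\le_{\mathrm{lex}}y\gamma$. Thus, $y$ and $\gamma$ commute and are powers of a common word. As the edges of $\gamma$ are distinct, this word is $\gamma$.

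A *$j$-block* is a factor $e_{i2^j+1}\cdots e_{(i+1)2^j}$ of $\pi$. Let $K_j$ be the maximum, over all vertices $u,v$, of the number of distinct words that occur as $j$-blocks from $u$ to $v$. Then $K_0\le1$.

Consider, from left to right, the $(j+1)$-blocks with a fixed first, middle, and last vertex. By (i), their first halves form a $\preceq$-monotone sequence, and so do their second halves. Each sequence takes at most $K_j$ values, so there are at most $2K_j$ distinct pairs. Hence $K_{j+1}\le 2nK_j$. For $h=\lceil\log n\rceil$, the number of distinct words occurring as $h$-blocks is therefore at most
$$n^2(2n)^h\le 2n^{\log n+4}.$$

We now partition the $h$-blocks into groups. Let $x$ be the first block that is not yet in a group. Its group extends to the last block that equals $x$ as a word. Since $|x|\ge n$, we have $x=x'\gamma x''$ for a simple cycle $\gamma$. If the group has more than one block, then (ii) applies to the copies of $\gamma$ in its first and last block. So in every case the group spells $x'\gamma^kx''$ for some $k\ge1$, which is a flat expression of size $O(n)$.

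Different groups start with different words, and fewer than $2n$ edges follow the last block. This gives the claimed size. ∎

For Problem 2, we also need a bound on the capacity.

**Lemma 3.** *If Player 0 wins a solitaire game with threshold $t\in\mathbb N$ for some capacity, then she does so for a capacity of at most $t+nt^2+2nW$.*

*Proof.* Let $\mathit{cap}$ be the least winning capacity, and take a winning simple lasso. The numbers $\ell-t$, where $\ell$ ranges over the levels on the loop, have a non-positive sum. At most $nt$ of them are negative, and each is at least $-t$. So none of them exceeds $nt^2$. If the loop contains a recharge edge, this yields $\mathit{cap}\le t+nt^2$.

Otherwise, the loop has a constant level $\ell\le t$. Write the stem as $\pi_0\pi$, where $\pi$ is its longest recharge-free suffix. Then $c(\pi)=\mathit{cap}-\ell$. If $\pi_0$ is non-empty, replace it by a shortest path of $\mathcal A$ from $v_I$ that ends with the same recharge edge. This path is safe for every capacity of at least $nW$.

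Suppose $\mathit{cap}>t+2nW$. Then $c(\pi)>nW$, so we can delete simple cycles from $\pi$ until, for the first time, we have deleted one of positive consumption $d$. We have $d\le nW$. With capacity $\mathit{cap}-d\ge nW$, the new stem is safe and reaches the loop at level $\ell$. This contradicts the minimality of $\mathit{cap}$. ∎

*Proof of Theorem 1.* Take a winning simple lasso and apply Lemma 2 to each of its parts. The result is a lasso with the same stem and loop lengths, and the sum of the levels on the loop has not increased. It has a flat schedule of size $O(n^{\log n+6})$. The exponents are bounded by the length of the lasso.

The algorithm guesses such a schedule $xy^\omega$. For Problem 2, it also guesses a capacity within the bound of Lemma 3. It then checks that $x$ and $y$ are the stem and loop of a lasso with average at most $t$. For a power $\gamma^k$, it suffices to test non-negativity at its end, and its levels form $|\gamma|$ arithmetic progressions. Hence, the check takes time polynomial in $|I|$ and in the size of the schedule. ∎

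## 4 Lower Bounds for Solitaire Recharge Games

In this section, we prove our main theorem. A *quantified 3-CNF formula* is a closed prenex Boolean formula whose matrix is in 3-CNF and has no repeated clauses.

**Theorem 2.** *Given a quantified 3-CNF formula $\psi$ with $m$ variables, one can compute in time $2^{O(\sqrt m)}$ a solitaire arena $\mathcal A$, a weight function $w$ with a single recharge edge, and $\mathit{cap},t\in\mathbb N$ such that the following are equivalent:*

1. *$\psi$ is true.*
2. *Player 0 wins $(\mathcal A,\mathsf{AvgRecharge}(w,\mathit{cap},t))$.*
3. *Player 0 wins $(\mathcal A,\mathsf{AvgRecharge}(w,\mathit{cap}',t))$ for some $\mathit{cap}'$.*

*The same holds with "false" in place of "true".*

The *nondeterministic exponential time hypothesis* (NETH, cf. [6]) asserts that, for some $\delta>0$, unsatisfiability of 3-CNF formulas with $m$ variables is not in nondeterministic time $O(2^{\delta m})$. Theorems 1 and 2 immediately yield the following.

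**Corollary 1.** *Each of Problems 1 and 2 has the following properties.*

1. *If it is in NP, then truth and falsity of quantified 3-CNF formulas are in nondeterministic time $2^{O(\sqrt m)}$.*
2. *If it is in nondeterministic time $|I|^{o(\log|I|)}$, then truth and falsity of such formulas are in nondeterministic time $2^{o(m)}$, and NETH fails.*
3. *If it is PSpace-hard under polynomial-time many-one reductions, then every problem in PSpace is solvable in nondeterministic quasi-polynomial time.*

To prove Theorem 2, we build an arena of size $2^{O(s)}$ in which an optimal play makes $2^{s^2}$ rounds between two recharges. The contribution of a round to the gain depends linearly on the number $k$ of rounds that follow it. We use this to force Player 0 to announce the digits of $k$ in each round. A small automaton reads the announcements and evaluates the formula.

### 4.1 Extracting Digits

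Fix $s\ge2$, and let $B=2^s$ and $Q=B^s$. We write $k\in\{0,\dots,Q-1\}$ in base $B$ as $k=\sum_{j=1}^sk_jB^{s-j}$.

The *positions* are $1,\dots,B-1$. A position $p$ has *rank* $\mathrm{rk}(p)=j$ if it is an odd multiple of $2^{j-1}$, so ranks lie in $\{1,\dots,s\}$. A *guess* is a word $a=a_1\cdots a_{B-1}$ over $\{0,\dots,B-1\}$. Its running sums are $z_p=\sum_{q<p}a_q<B^2$. The *honest guess* $\hat k$ has the digit $k_{\mathrm{rk}(p)}$ at position $p$. For example, $\hat k=k_1k_2k_1k_3k_1k_2k_1$ for $s=3$.

To test $a_p$, we need its product with each more significant digit of $k$. A small arena cannot store all these digits, but it can store $z_p$. For $1\le i<\mathrm{rk}(p)$, the numbers $p\pm2^{i-1}$ are positions of rank $i$. All positions strictly between them, other than $p$, have rank less than $i$. We recover the product from the difference
$$D_{p,i}(a)=a_{p+2^{i-1}}\,z_{p+2^{i-1}}-a_{p-2^{i-1}}\,z_{p-2^{i-1}},$$
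which satisfies $|D_{p,i}(a)|\le B^3$. For a positive integer $\Lambda$, define
$$T_p(k,a)=(2k+1)a_p-B^{s-\mathrm{rk}(p)}a_p(a_p+1)-2\sum_{i<\mathrm{rk}(p)}B^{s-i}D_{p,i}(a),$$
$$\Gamma(k,a)=\sum_p\Lambda^{s-\mathrm{rk}(p)}\,T_p(k,a).$$

The function $\Gamma$ is an integer linear combination of terms $ka_p$, $a_p$, $a_p^2$, and $a_pz_p$. Collecting them by position gives
$$\Gamma(k,a)=\sum_p\big(k\cdot\alpha(p,a_p)+\beta(p,z_p,a_p)\big)\tag{1}$$
for explicit integer-valued functions $\alpha$ and $\beta$. For $\Lambda\ge B$, their values have $O(s\log\Lambda)$ bits.

**Lemma 4.** *The honest guess $\hat k$ is the unique maximizer of $\Gamma(k,\cdot)$ in each of the following cases:*

(a) *$\Lambda=13B^{s+3}$, and $k\in\{0,\dots,Q-1\}$ is arbitrary.*

(b) *$\Lambda=13B^5$, and $k_1,\dots,k_s\in\{1,\dots,B-2\}$.*

*Proof.* Let $a\ne\hat k$, and let $j$ be the least rank of a position at which they differ. Let $H$ be the set of guesses that agree with $\hat k$ at all positions of rank less than $j$. It contains $a$ and $\hat k$. Put $u=B^{s-j}$ and
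$$r=k-\sum_{i<j}k_iB^{s-i}=k_ju+r',\qquad\text{where }0\le r'<u.$$

Let $b\in H$ and $i<\min(j,\mathrm{rk}(p))$. Then $b$ has the letter $k_i$ at both positions $p\pm2^{i-1}$, so
$$D_{p,i}(b)=k_i\sum_{q=p-2^{i-1}}^{p+2^{i-1}-1}b_q .$$
Every $q\ne p$ in this sum has rank at most $i$. Therefore $D_{p,i}(b)-k_ib_p$ is constant on $H$.

It follows that $T_p(k,\cdot)$ is constant on $H$ if $\mathrm{rk}(p)<j$. If $\mathrm{rk}(p)\ge j$, we obtain
$$T_p(k,b)=(2r+1)b_p-B^{s-\mathrm{rk}(p)}b_p(b_p+1)-2\sum_{j\le i<\mathrm{rk}(p)}B^{s-i}D_{p,i}(b)+\kappa_p,\tag{2}$$
where $\kappa_p$ does not depend on $b\in H$.

For $\mathrm{rk}(p)=j$, Equation (2) reads $T_p(k,b)=g(b_p)+\kappa_p$ with $g(x)=(2r+1)x-ux(x+1)$. We have
$$g(x)-g(x-1)=2(k_j-x)u+2r'+1.$$
This is at least $2r'+1$ for $x\le k_j$, and at most $-(2(u-r')-1)$ for $x>k_j$. So every integer $x\neq k_j$ satisfies $g(x)\le g(k_j)-\mu$, where
$$\mu=\min\{2r'+1,\;2(u-r')-1\}\ge1.$$
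Thus, replacing $\hat k$ by $a$ decreases the sum of the $T_p$ of rank $j$ by at least $\mu$. If $j=s$, we are done.

For $\mathrm{rk}(p)>j$, Equation (2) gives
$$|T_p(k,b)-\kappa_p|\le 2B^2u+Bu+4B^3u\le6B^3u.$$
There are fewer than $B$ such positions, each with a coefficient of at most $\Lambda^{s-j-1}$ in $\Gamma$. Hence
$$\Gamma(k,a)-\Gamma(k,\hat k)\le\Lambda^{s-j-1}\,(12B^4u-\Lambda\mu).$$
In case (a), this is negative because $u\le B^{s-1}$ and $\mu\ge1$. In case (b), the bounds $1\le k_{j+1}\le B-2$ imply $r'\ge u/B$ and $u-r'>u/B$. So $\mu\ge u/B$, and the right-hand side is again negative. ∎

### 4.2 Counting Down in a Recharge Game

Let $\mathcal D$ be a complete deterministic finite automaton over $\{0,\dots,B-1\}$ with state set $S$, initial state $d_I$, and transition function $\delta$. For $\Lambda\ge B$, we define a weighted arena $\mathcal A(s,\Lambda,\mathcal D)$.

Its vertices are $v_I$, $v_R$, and the tuples $(p,z,d)$ and $(p,z,d,x)$. Here, $p$ is a position, $0\le z\le(p-1)(B-1)$, $d\in S$, and $0\le x<B$. The vertices $(1,0,d)$ are called *hubs*. In total, there are at most $B^4|S|$ vertices.

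Let $L=2(B-1)$ and $N=QL+1$, and define
$$\eta(p,z,x)=L\,\beta(p,z,x)-2(B-p)\,\alpha(p,x),\qquad \eta'(p,z,x)=\alpha(p,x)-\eta(p,z,x).$$
Let $\Delta$ be the maximum of $1$ and all values $|\eta|$ and $|\eta'|$. Put $M=6N\Delta$ and $C=N(M+\Delta)$. The edges are as follows.

| From | To | Consumption |
|---|---|---|
| $v_I$ | $v_R$ | $C$ |
| $v_R$ | $(1,0,d_I)$ | recharge edge |
| $(p,z,d)$ | $(p,z,d,x)$ | $M+\eta(p,z,x)$ |
| $(p,z,d,x)$ with $p<B-1$ | $(p+1,z+x,\delta(d,x))$ | $M+\eta'(p,z,x)$ |
| $(p,z,d,x)$ with $p=B-1$ | $(1,0,\delta(d,x))$ | $M+\eta'(p,z,x)$ |
| $(1,0,d)$ | $v_R$ | $M+1$ if $d$ is accepting, otherwise $M$ |

To obtain integer thresholds, the actual consumptions are those in the table multiplied by $N+1$. Gains always refer to the values in the table.

A *round* is a path of length $L$ from a hub to a hub. The rounds from a given hub correspond bijectively to the guesses. A *phase* is a recharge-free path from $(1,0,d_I)$ to $v_R$. It consists of some rounds and one exit edge. It is *full* if it has exactly $Q$ rounds, i.e., length $N$.

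Consider a round that is followed by $k$ further rounds in its phase. Its two edges for position $p$ have the multipliers $\tau+1$ and $\tau$, where $\tau=kL+2(B-p)$. Apart from the summands $M$, they contribute
$$(\tau+1)\eta+\tau\eta'=\tau\alpha+\eta=L(k\alpha+\beta)$$
to the gain. By (1), a full phase with the guesses $a^{(Q-1)},\dots,a^{(0)}$, in this order, has gain
$$\frac{MN(N+1)}2+L\sum_{k=0}^{Q-1}\Gamma(k,a^{(k)})+\chi,\tag{3}$$
where $\chi=1$ if $\mathcal D$ accepts $a^{(Q-1)}\cdots a^{(0)}$, and $\chi=0$ otherwise.

Let $G$ be the largest gain of a full phase, and define
$$\mathit{cap}^*=(N+1)C\qquad\text{and}\qquad t^*=(N+1)C-G.$$
Every edge of a phase has a table value between $M-\Delta$ and $M+\Delta$. In particular, $G\le(N+1)C/2$, so $t^*\ge Q$.

**Lemma 5.** *In $\mathcal A(s,\Lambda,\mathcal D)$, there is a safe play with average $t^*$ for the capacity $\mathit{cap}^*$. For every capacity, every safe play has average at least $t^*$, and if its average is less than $t^*+1$, then it contains a full phase of gain $G$.*

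*Proof.* We measure energy in units of $N+1$, so the table applies and capacities may be fractional. In these units, $t^*$ becomes $\theta=C-G/(N+1)$. A phase $\pi$ of length $m$ has mean level $\mathit{cap}-\mathrm{gain}(\pi)/(m+1)$.

A full phase consumes at most $C$. So, for capacity $C$, repeating a full phase of gain $G$ is safe and has average $\theta$. Furthermore,
$$\theta\le C-\frac{N(M-\Delta)}2=\frac{N(M+3\Delta)}2 .$$

Now take a safe play for an arbitrary capacity. Its first edge forces $\mathit{cap}\ge C$. As $M-\Delta>0$, the rest of the play is an infinite sequence of phases of bounded length, each preceded by the recharge edge. Its average is at least the least mean level of these phases. Let $m$ be the length of one of them.

- If $m<N$, its mean level is at least $C-(N-1)(M+\Delta)/2=(N+1)(M+\Delta)/2$.
- If $m>N$, safety implies that the level $i$ steps before its end is at least $i(M-\Delta)$. So its mean level is at least $(N+1)(M-\Delta)/2$.

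In both cases, the mean level exceeds $\theta$ by at least $(M-\Delta-4N\Delta)/2\ge1$.

If $m=N$, the mean level is at least $\theta$. It is at least $\theta+1/(N+1)$ unless the gain is $G$. Multiplying by $N+1$ gives the claims. ∎

### 4.3 Evaluating Formulas

Let $U_s$ be the concatenation of the honest guesses $\hat k$ for $k=Q-1,Q-2,\dots,0$.

**Lemma 6.** *Given a quantified 3-CNF formula $\psi$ with $m$ variables, one can compute in time $2^{O(\sqrt m)}$ a number $s=O(\sqrt m)$ with $s\ge2$ and a complete deterministic automaton $\mathcal D$ that accepts $U_s$ if, and only if, $\psi$ is true.*

*Proof.* Let $\psi=\mathsf Q_1x_1\cdots\mathsf Q_mx_m\,\varphi$, where $\varphi$ has $f$ clauses and $1\le f=O(m^3)$. Choose the least $s\ge2$ with $s^2\ge m+\log f$, and let $b=s^2-m$. Then $b=O(s)$. By repeating clauses, we list them in a sequence of length exactly $2^b$.

We read the $m$ most significant of the $s^2$ bits of $k$ as an assignment $x=x_1\cdots x_m$. Then $U_s$ presents all assignments in decreasing lexicographic order. Each one is presented in $2^b$ consecutive guesses, which we call its *epoch*.

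The automaton keeps track of the position within the guess and of the index of the guess within the epoch. It finds $k_1,\dots,k_s$, and hence the bits of $x$, at the positions $1,2,4,\dots,2^{s-1}$. During the $i$-th guess of an epoch, it evaluates the $i$-th clause. So it knows $y=\varphi(x)$ at the end of the epoch.

The quantifiers are evaluated depth-first. The automaton stores a pointer $i\in\{0,\dots,m\}$, initially $0$. An epoch is *active* if $i=0$ or $x_i=0$, and the other epochs are ignored. At the end of an active epoch, the automaton determines the largest $j$ such that
$$x_j=1\quad\text{and}\quad(\mathsf Q_j,y)\in\{(\exists,\mathit{false}),(\forall,\mathit{true})\}.$$
To this end, it maintains one candidate for each value of $y$ while reading $x$. If $j$ exists, it becomes the new pointer. Otherwise, the automaton enters a sink, which is accepting if, and only if, $y$ is true. All this takes $2^{O(s)}$ states.

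For correctness, identify the nodes of the evaluation tree of $\psi$ with prefixes of assignments. We claim that every active assignment $x$ has the following property: whenever $x_l=0$, the nodes $x_1\cdots x_{l-1}$ and $x_1\cdots x_l$ have the same truth value. This is trivial for the first assignment $1^m$.

Suppose it holds for $x$. Then the value $y$ propagates upwards from the leaf $x$ through every index $l>j$, because either $x_l=0$ or $y$ decides the quantifier $\mathsf Q_l$. If $j$ does not exist, then $y$ propagates to the root, and the verdict is correct. Otherwise, the node $x_1\cdots x_{j-1}1$ has value $y$, which does not decide $\mathsf Q_j$. So $x_1\cdots x_{j-1}$ has the same value as $x_1\cdots x_{j-1}0$. The next active assignment is $x_1\cdots x_{j-1}01^{m-j}$, and it again has the property.

As long as no verdict is given, there is a further active assignment. Hence, the correct verdict is given by the end of $U_s$. ∎

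*Proof of Theorem 2.* Take $s$ and $\mathcal D$ from Lemma 6, let $\Lambda=13B^{s+3}$, and construct $\mathcal A(s,\Lambda,\mathcal D)$. It has $2^{O(s)}$ vertices, and all numbers have $O(s^3)$ bits. Let
$$G_0=\frac{MN(N+1)}2+L\sum_{k=0}^{Q-1}\Gamma(k,\hat k).$$

Although this sum has $2^{s^2}$ terms, it can be computed in time $2^{O(s)}$. Indeed, expanding the definition expresses $\Gamma(k,\hat k)$ as a polynomial of degree at most two in $k_1,\dots,k_s$. The sum of a monomial over $\{0,\dots,B-1\}^s$ is a product of $s$ sums with $B$ terms each.

By (3), the full phase spelling $U_s$ has gain $G_0+1$ if $\psi$ is true, and gain $G_0$ otherwise. By Lemma 4(a), every other full phase has gain at most $G_0-L+1<G_0$.

We output $\mathit{cap}=\mathit{cap}^*$ and $t=(N+1)C-G_0-1$. If $\psi$ is true, then $t=t^*$, and Player 0 wins with capacity $\mathit{cap}$ by Lemma 5. If $\psi$ is false, then $t=t^*-1$, and she loses for every capacity. For the last statement of the theorem, complement $\mathcal D$. ∎

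### 4.4 NP-hardness

The reduction above takes superpolynomial time, so NP-hardness needs a separate argument.

**Theorem 3.** *Problems 1 and 2 are NP-hard, even with a single recharge edge.*

*Proof.* We reduce from Subset Sum [15], with positive items $y_1,\dots,y_m$ and target $Y$. Let $M=2m\sum_iy_i$ and $\tau_i=2(m-i)+1$.

Take vertices $u_0,\dots,u_m$, and connect $u_{i-1}$ to $u_i$ by two paths of length two. The first has the consumptions $M,M$. The second, which *selects* $y_i$, has the consumptions $M-(\tau_i-1)y_i$ and $M+\tau_iy_i$. Add a recharge edge from $u_m$ to $u_0$, and an edge of consumption $C=2mM+Y$ from a fresh initial vertex to $u_m$.

On a path from $u_0$ to $u_m$, the two edges for item $i$ have the multipliers $\tau_i+1$ and $\tau_i$. Hence, if the selected items sum to $\sigma$, the path has consumption $2mM+\sigma$ and gain $m(2m+1)M+\sigma$. If it occurs in a safe play, then $\mathit{cap}\ge2mM+\max(Y,\sigma)$. So its $2m+1$ levels sum to at least
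$$m(2m+1)M+(2m+1)\max(Y,\sigma)-\sigma .$$

Let $t=m(2m+1)M+2mY$. If $\sigma\ne Y$, this bound is at least $t+1$. If $\sigma=Y$ and $\mathit{cap}=C$, the path is safe and its levels sum to exactly $t$.

Finally, multiply all consumptions by $2m+1$, which turns these sums into mean levels. If some subset sums to $Y$, then Player 0 wins with threshold $t$ and capacity $(2m+1)C$. Otherwise, she loses for every capacity. ∎

## 5 Tradeoffs between Size and Average

In this section, we relate the size of a schedule to the average it realizes. No complexity assumption is needed. First, we show that the size bound of Theorem 1 is optimal up to a constant factor in the exponent.

**Theorem 4.** *For every $s\ge2$, there is a solitaire average-bounded recharge game that Player 0 wins and that has the following properties.*

1. *It has at most $16^s$ vertices and a single recharge edge. Its weights, its capacity, and its threshold $t\ge2^{s^2}$ have $O(s^2)$ bits.*
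2. *For every capacity, every schedule of a safe play with average less than $t+1$ has size at least $2^{s^2-2s-1}$.*

*In particular, games with at most $n$ vertices may require winning schedules of size $n^{(\log n)/16-O(1)}$.*

We use a standard counting argument from grammar-based compression (cf. [8]), extended to powers.

**Lemma 7.** *A play with a schedule of size $g$ has at most $gL$ distinct factors of length $L\ge1$.*

*Proof.* Charge each factor to a deepest node of the syntax tree whose word contains it. A leaf is charged at most once. A factor charged to a concatenation crosses the border between the two operands, which leaves at most $L-1$ possibilities. A factor charged to a finite or infinite power of $x$ is not a factor of $x$. So it starts within the last $L-1$ letters of a copy of $x$, and it is determined by its offset in that copy. ∎

*Proof of Theorem 4.* Take $\mathcal A(s,13B^5,\mathcal D)$ for a one-state automaton $\mathcal D$, with capacity $\mathit{cap}^*$ and threshold $t=t^*$. The first property holds by construction, and Player 0 wins by Lemma 5.

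By the same lemma, a safe play with average less than $t+1$ contains a full phase of maximal gain. As $\chi$ is now constant in (3), each guess $a^{(k)}$ of this phase maximizes $\Gamma(k,\cdot)$. By Lemma 4(b), we have $a^{(k)}=\hat k$ for at least $(B-2)^s$ values of $k$. The corresponding rounds are distinct factors of length $L$. By Lemma 7, every schedule of the play has size at least
$$\frac{(B-2)^s}{L}\ge\frac{(B/2)^s}{2B}=2^{s^2-2s-1}.\qquad∎$$

**Remark 1.** Another compact way to represent a strategy is to let it read the energy level. For each vertex, one lists intervals of levels and a successor for each interval, as in the counter selectors of [2]. In the games of Theorem 4, a winning strategy of this kind needs at least $(B-2)^s$ intervals in total.

To see this, list the distinct rounds found above in their order of occurrence. Two consecutive ones start at the same hub and separate at some vertex. That vertex has an interval boundary between the two levels at which they visit it. A round leaves each vertex at most once, and levels strictly decrease within a phase. So different consecutive pairs yield different boundaries.

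Next, we show that a small increase of the average allows for much smaller schedules.

**Theorem 5.** *Let $0<\varepsilon\le1$. If a solitaire recharge game with capacity $\mathit{cap}$ has a safe play with average at most $t$, then it has a safe play with average at most $(1+\varepsilon)t$ that has a flat schedule of size $O(n^4\log(\mathit{cap}+2)/\varepsilon)$.*

*Proof.* We first recall the usual Eulerian argument (cf. [9, 14]) showing that every recharge-free path has a rearrangement with a flat expression of size $O(n^3)$. Cut the path at the first visit of each vertex, and erase cycles from each piece until none is left. What remains is a path of length at most $n^2$ that visits the same vertices. The erased edges form a circulation, which is a sum of at most $|E|\le n^2$ positive integer multiples of simple cycles. Insert each of these as a power at a vertex it shares with the remaining path.

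Now take a simple lasso with average at most $t$. Partition the levels into the class $\{0\}$ and the classes $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$ for $i\ge0$. Only $O(\log(\mathit{cap}+2)/\varepsilon)$ classes contain a level. Each of the at most $n+3$ parts splits into at most that many stretches, separated by single edges, such that all levels of a stretch lie in one class.

Rearrange every stretch as above. Its first and last levels are unchanged, so all its levels remain in their class. Hence, the play stays safe, and the level at each step grows by a factor of at most $1+\varepsilon$. ∎

The factor $1/\varepsilon$ cannot be replaced by $(1/\varepsilon)^{o(1)}$, even at the price of a larger polynomial in $n$ and $\log\mathit{cap}$. Indeed, choose $\varepsilon=1/(t+1)$ in the games of Theorem 4. Then $1/\varepsilon=2^{\Theta(s^2)}$, so $n$ and $\log\mathit{cap}$ are $(1/\varepsilon)^{o(1)}$. As $(1+\varepsilon)t<t+1$, every safe play with average at most $(1+\varepsilon)t$ needs a schedule of size $(1/\varepsilon)^{\Omega(1)}$.

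## 6 Conclusion

For solitaire average-bounded recharge games, the exponential strategies of [16] can be replaced by schedules of size $n^{O(\log n)}$, and in general not by schedules of size $n^{o(\log n)}$. Guessing a schedule solves these games in nondeterministic quasi-polynomial time, for a given as well as for an existentially quantified capacity. Under NETH, this running time is optimal up to a constant factor in the exponent. The superpolynomial size is the price of precision: for every fixed relative error in the average, schedules of polynomial size exist.

Two questions remain. Our bounds place the constant in the exponent of the schedule size between $1/16$ and $1$, and we do not know its value. We also do not know whether Problems 1 and 2 have certificates of polynomial length if the verifier is allowed quasi-polynomial time. Theorem 2 does not exclude this, since the optimal plays it uses are generated by a short program with a counter.

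## References

[1] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21(1), 1992.

[2] F. Blahoudek, T. Brázdil, P. Novotný, M. Ornik, P. Thangeda, and U. Topcu. Qualitative controller synthesis for consumption Markov decision processes. *CAV*, 2020.

[3] P. Bouyer, P. Hofman, N. Markey, M. Randour, and M. Zimmermann. Bounding average-energy games. *FoSSaCS*, 2017. arXiv:1610.07858.

[4] P. Bouyer, N. Markey, M. Randour, K. G. Larsen, and S. Laursen. Average-energy games. *Acta Informatica* 55(2), 2018. arXiv:1512.08106.

[5] J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.* 2(1), 1991.

[6] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *ITCS*, 2016.

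[7] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

[8] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, and A. Shelat. The smallest grammar problem. *IEEE Trans. Inf. Theory* 51(7), 2005.

[9] M. Blondin, A. Finkel, S. Göller, C. Haase, and P. McKenzie. Reachability in two-dimensional vector addition systems with states is PSPACE-complete. *LICS*, 2015.

[10] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.* 243, 2015.

[11] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica* 68(4), 2014.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.

[13] D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, University of California, Berkeley, 1980.

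[14] C. Haase, S. Kreutzer, J. Ouaknine, and J. Worrell. Reachability in succinct and parametric one-counter automata. *CONCUR*, 2009.

[15] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[16] K. G. Larsen, S. Laursen, and M. Zimmermann. Limit your consumption! Finding bounds in average-energy games. *QAPL*, EPTCS 227, pp. 1–14, 2016. arXiv:1510.05774.

[17] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63(2), 2001.
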